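# Identifiability of autoregressive point-process time series from daily counts

Claude

*Autonomous unpublished manuscript*

## Abstract

A time series of point processes is often reduced to its counts in a few bins, or just to its daily totals. This article shows that, for a nonparametric class of log-Gaussian Cox series, the distribution of the totals still determines the whole model except for the labels of the locations. We assume that the log-intensity is a superposition of independent AR(1) components with positive coefficients, and that its covariance structure is Hölder continuous, is nondegenerate and has finitely many spatial symmetries. Two such models have identically distributed series of totals if and only if one is the image of the other under a homeomorphism of the region. For temporal processes in this class, two bins and the mean intensity determine all autocovariance functions, which can be consistently estimated over compact sets of models. For separable AR(1) models on a rectangle with a strictly decreasing isotropic covariance, the totals alone determine the covariance function and, up to a symmetry of the rectangle, the intensity map. An example shows that nondegeneracy cannot be omitted.

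*Key Words:* Aggregated data; Cox process; functional time series; identifiability; quadratic variation

*MSC classification:* 62M10, 60G55

## 1 Introduction

Event data are commonly recorded as one point pattern per day, such as the check-out times at a bike station or the locations of the thefts in a city. A natural model for them is a time series of log-Gaussian Cox processes (Møller et al., 1998; Brix and Diggle, 2001; Gervini, 2025; Gervini and Kopischke, 2026). The daily patterns tend to be sparse, so they are often analyzed through their counts in a few bins. Sometimes only the daily totals are released.

Gervini (2025) defined autocorrelograms from such counts. With a fixed number of bins they are not consistent for the functional autocorrelations of the latent process. Nevertheless, the simulations in that paper indicate that five bins are enough to recognize the common time series models. The paper also argues that daily totals carry only partial information, because they reflect the size of the intensity functions and not their shape. This raises a basic question: how much of the latent model survives binning?

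Methods for fitting log-Gaussian Cox models to aggregated counts work with parametric covariance families (Li et al., 2012; Taylor et al., 2018; Johnson et al., 2019; Ripstein et al., 2026). The general identification results we know do not answer the question either. Embedding theorems for scalar observations (Takens, 1981; Sauer et al., 1991; Wieck-Sosa and Shalizi, 2026) need a finite-dimensional state or parameter and generic observation functions. Results on nonlinear independent components (Hälvä et al., 2021) need an injective observation function. Assaad (2026) recovers a polynomial in finitely many Gaussian variables from the moments of correlated copies, with correlations chosen by the analyst. In our problem the state and the parameter are infinite-dimensional, the correlations are unknown, and the observation function is one fixed integral.

In this paper we show that, for autoregressive models with positive coefficients and a regular, nondegenerate covariance with finitely many symmetries, one bin determines everything except the labels of the locations. The result holds for every model in the class, with no exceptional set. It includes non-separable and long-memory models. The reason is that the shape of the intensity governs how its size fluctuates over time, and the higher-order serial dependence of the totals records this in full.

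The paper is organized as follows. Section 2 sets the notation, and Section 3 states the identifiability theorem and its consequences. Section 4 presents the reconstruction result on which the theorem rests, and Section 5 gives a counterexample for degenerate covariances. Section 6 discusses the limits of the results. All proofs are in the Supplementary Material that follows the references.

## 2 Background on Cox process time series

Let $R\subset\mathbb R^D$ be a compact region that is the closure of its interior. For $t\in\mathbb Z$, let $X_t$ be a Cox process on $R$ with intensity $\Lambda_t=\exp(G_t)$. Here $\{G_t\}$ is a stationary sequence of Gaussian fields with mean $\mu(s)$ and autocovariances $\gamma_k(s,s')=\operatorname{cov}\{G_t(s),G_{t+k}(s')\}$. We identify a density with the measure it defines, so that $\Lambda_t(R)=\int_R\Lambda_t(s)\,ds$. The image of a measure $\lambda$ under a map $h$ is denoted by $h_*\lambda$. The first two moments of the intensities are

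$$\nu(s)=\exp\{\mu(s)+\gamma_0(s,s)/2\},\qquad c_k(s,s')=\nu(s)\nu(s')\exp\{\gamma_k(s,s')\}.\tag{1}$$

Given a partition of $R$ into bins $R_1,\dots,R_d$, let $\mathbf Y_t$ be the vector of counts $\#(X_t\cap R_j)$. For $d=1$ this is the daily total $N_t$.

The functional autocorrelation at lag $k$ and its intensity-weighted version are

$$\tilde\rho_k=\frac{\{\iint\gamma_k^2(s,s')\,ds\,ds'\}^{1/2}}{\int\gamma_0(s,s)\,ds},\qquad \rho_k^\nu=\frac{\{\iint\gamma_k^2(s,s')\nu(s)\nu(s')\,ds\,ds'\}^{1/2}}{\int\gamma_0(s,s)\nu(s)\,ds}.$$

They coincide when $\nu$ is constant. When two models on $R$ are compared, the quantities of the second carry a prime.

## 3 Identifiability from binned counts

We make the following assumptions.

**A1** Given the $\Lambda_t$s, the $X_t$s are independent Poisson processes with intensities $\Lambda_t$. The sequence $\{\log\Lambda_t\}$ is stationary Gaussian, and $\mu$ is continuous.

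**A2** There are a separable Hilbert space $H$, a map $\phi:R\to H$ and a self-adjoint operator $0\le A\le I$, with neither $0$ nor $1$ as an eigenvalue, such that
$$\gamma_k(s,s')=\langle\phi(s),A^{|k|}\phi(s')\rangle .$$
With $B=-\log A$, each $\phi(s)$ is in the domain of $B^{1/2}$. Both $\gamma_0$ and
$$q(s,s')=2\langle B^{1/2}\phi(s),B^{1/2}\phi(s')\rangle$$
are Hölder continuous, of any positive order.

**A3** $\iint\gamma_0\,d\lambda\,d\lambda>0$ for every nonzero finite signed measure $\lambda$ on $R$.

**A4** Only finitely many homeomorphisms $\pi$ of $R$ satisfy $q(\pi(s),\pi(s'))=q(s,s')$ for all $s,s'$. We call these the symmetries of $q$.

Assumption A2 covers the expansions
$$G_t(s)=\mu(s)+\sum_{j\ge1}U_{tj}\phi_j(s)$$
whose scores are independent unit-variance AR(1) series with coefficients $a_j\in(0,1)$. In that case $q(s,s')=2\sum_j|\log a_j|\phi_j(s)\phi_j(s')$. The $a_j$s may differ and the $\phi_j$s need not be orthogonal.

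A2 also covers continuous mixtures of AR(1) series, as in Granger (1980). An example is $\gamma_k=\gamma_0\int a^{|k|}w(da)$, where $w$ is a probability on $(0,1)$ with $\int|\log a|\,w(da)<\infty$. Taking $w$ to be the Beta$(\delta,1-2\delta)$ law gives fractionally integrated noise of order $\delta\in(0,1/2)$.

Assumption A3 says that no linear functional of the field is deterministic. It holds for stationary covariances with a positive spectral density, including the exponential, Matérn and Gaussian families. It excludes finite-dimensional fields. Assumption A4 follows from A2 and A3 when $R$ is an interval. It also holds on a rectangle when $q$ is a strictly decreasing function of distance.

**Theorem 1.** *Consider two models that satisfy A1–A4, and let $d\ge1$. The series $\{\mathbf Y_t\}$ and $\{\mathbf Y_t'\}$ have the same distribution if and only if there is a homeomorphism $h$ of $R$ such that:*

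1. *$h_*\nu'=\nu$;*
2. *$\gamma_k'(s,s')=\gamma_k(h(s),h(s'))$ for all $k\in\mathbb Z$ and all $s,s'\in R$;*
3. *$h(R_j)=R_j$ up to null sets, for $j=1,\dots,d$.*

*In that case the point-process series $\{h(X_t')\}$ and $\{X_t\}$ have the same distribution.*

For $d=1$ the third condition is empty. Moving all events by a fixed map cannot change the totals, and the theorem says that this is the only ambiguity. In particular, the totals determine $\rho_k^\nu$ at every lag, as well as the eigenvalues of every autocovariance operator on $L^2(\nu)$. A little more information removes the map $h$.

**Corollary 1.** *Let $R$ be an interval divided into $d\ge2$ subintervals. Suppose that two models satisfying A1–A3 have the same mean intensity $\nu$ and identically distributed series of bin counts. Then $\mu=\mu'$ and $\gamma_k=\gamma_k'$ for all $k$.*

**Corollary 2.** *Let $R$ be a rectangle. Consider the models that satisfy A1 and A3 and have $\gamma_k(s,s')=a^{|k|}C(|s-s'|)$, where $0<|a|<1$ and $C$ is Hölder continuous and strictly decreasing on $[0,\operatorname{diam}R]$. If two such models have identically distributed series of totals, then $a=a'$, $C=C'$, and $\mu'=\mu\circ h$ for a Euclidean symmetry $h$ of the rectangle.*

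Corollary 2 concerns the covariance structure used by Brix and Diggle (2001). It recovers the intensity map, up to reflections and rotations, although no location is ever observed.

Since the series are ergodic, identifiability leads to consistent estimation from a single record. Let $\Theta$ be a set of parameters $\theta=(\mu,\{\gamma_k\})$ that satisfy A1–A4. Assume that $\Theta$ contains the true parameter and is compact under uniform convergence of $\mu$ and of each $\gamma_k$. Such a set may be infinite-dimensional. On an interval, for example, let $\mu$ range over a closed Hölder ball and take $\gamma_k=a^{|k|}(\gamma^*+\gamma)$. Here $\gamma^*$ is a fixed Matérn covariance, $\gamma$ is any covariance in a closed Hölder ball, and $a$ lies in a compact subset of $(0,1)$.

Enumerate the probabilities $P_\theta\{(\mathbf Y_1,\dots,\mathbf Y_m)=\mathbf y\}$, over all $m$ and $\mathbf y$, as $p_1(\theta),p_2(\theta),\dots$. Let $\hat p_i$ be the corresponding frequencies in a series of length $n$, set to zero if $m>n$. Define $\hat\theta$ as a minimizer over $\Theta$ of

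$$\sum_i2^{-i}\min\{1,|\hat p_i-p_i(\theta)|\}.\tag{2}$$

**Theorem 2.** *Under these conditions the following hold almost surely as $n\to\infty$, for every $k$.*

1. *For any $d\ge1$, $\rho_k^\nu(\hat\theta)\to\rho_k^\nu$.*
2. *Let $R$ be an interval divided into $d\ge2$ subintervals. Add to the list of $p_i$s the expected numbers of events to the left of each rational point, estimated from the event times pooled over days. Then $\|\hat\gamma_k-\gamma_k\|_\infty\to0$ and $\tilde\rho_k(\hat\theta)\to\tilde\rho_k$.*

Thus, in this setting, $\tilde\rho_k$ can be consistently estimated without letting the number of bins grow.

## 4 Recovering the shape of the intensity from its size

Under A2 the latent series can be interpolated to continuous time, and the daily counts determine the law of the interpolated total $\Lambda_t(R)$. The quadratic variation of this total grows at rate $\iint q\,d\Lambda_t\,d\Lambda_t$, which depends on the shape of $\Lambda_t$. Taking covariations repeatedly produces infinitely many observable functionals of $\Lambda_t$, which we now define.

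Let $\mathscr T$ be the countable set of formal expressions built from a symbol $F$ with a binary operation $[\cdot,\cdot]$. Fix a continuous symmetric kernel $q$. To an expression $f$ with $m$ occurrences of $F$ we attach a function $K_f$ on $R^m$, by the rules

$$K_F=1,\qquad K_{[e,f]}(\mathbf s,\mathbf s')=K_e(\mathbf s)K_f(\mathbf s')\sum_{a,b}q(s_a,s_b').$$

For a finite measure $\lambda$ and a continuous function $v$, both possibly complex, put

$$f(\lambda)=\int K_f\,d\lambda^{\otimes m},\qquad \partial_vf(\lambda)=\frac{d}{d\tau}f(e^{\tau v}\lambda)\Big|_{\tau=0}=\int K_f(\mathbf s)\sum_av(s_a)\,\lambda^{\otimes m}(d\mathbf s).$$

For example, $F(\lambda)=\lambda(R)$ and $[F,F](\lambda)=\iint q\,d\lambda\,d\lambda$.

The measure $\lambda$ assigns to each location $s$ the coordinates

$$x_f(s)=\partial_{q(s,\cdot)}f(\lambda),\qquad x(s)=(x_f(s))_{f\in\mathscr T}.$$

We call $\lambda$ *separating* if $x(s_1)+x(s_2)=x(s_3)+x(s_4)$ holds only when $(s_1,s_2)$ equals $(s_3,s_4)$ or $(s_4,s_3)$.

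**Theorem 3.** *Let $q$ and $q'$ be Hölder continuous symmetric kernels on $R$ whose matrices at distinct points are positive definite.*

1. *If $G$ is a continuous Gaussian field whose covariance satisfies A3, then $e^G$ is almost surely separating for $q$.*
2. *Let $\lambda$ and $\lambda'$ be positive continuous densities, separating for $q$ and $q'$ respectively. Suppose that $f(\lambda)$, computed with $q$, equals $f(\lambda')$, computed with $q'$, for all $f\in\mathscr T$. Then there is a homeomorphism $h$ of $R$ with $h_*\lambda'=\lambda$ and $q'(s,s')=q(h(s),h(s'))$.*

Part 1 is the main step of the paper. The observation function cannot be perturbed here, as it is in embedding theorems. Instead we use the fact that the equations for a failure of separation are homogeneous polynomials in $\lambda$. Their solutions among complex measures with finitely many atoms can be bounded explicitly. Intersection theory then shows that the solutions have infinite codimension everywhere.

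Several ingredients come from earlier work. The absence of aliasing for reversible Markov processes appears in Hansen and Scheinkman (1995). Quadratic variation is used as an additional observation in filtering (Crisan et al., 2009). The bracket is the carré du champ, and the case $j=2$ of Lemma 1 below is its known Hessian formula (Bakry et al., 2014). McLachlan and Murua (2019) study the algebra it generates. Our proof also adapts the Jacobian extensions of Boardman (1967) and the dimension count of Sauer et al. (1991).

## 5 A finite-dimensional counterexample

One might expect finite-dimensional fields to be easier to identify. However, without A3 the totals may fail to determine the model even up to a measurable relabelling of $R$. The example uses the inequivalent Clifford systems of Ferus et al. (1981); see also Radeschi (2014).

Identify $\mathbb R^8$ with pairs $(u,v)$ of quaternions. Let $Q_0(u,v)=(u,-v)$, and let $Q_1,\dots,Q_4$ be the maps $(u,v)\mapsto(\epsilon v,\bar\epsilon u)$ for $\epsilon=1,\mathrm i,\mathrm j,\mathrm k$. These are symmetric, anticommuting involutions with $Q_0\cdots Q_4=-I$. On $\mathbb R^{16}$ define

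$$J_i^\pm=Q_i\oplus(\pm Q_i),\qquad p^\pm(z)=\sum_{i=0}^4(z^TJ_i^\pm z)^2.$$

Let $\phi$ be a Hölder map from $R=[0,1]$ to the unit sphere of $\mathbb R^{16}$ that carries Lebesgue measure to the uniform law. One such map is the 15-dimensional Hilbert curve followed by the quantile functions of the spherical angles. Let $\mathbf U_t$ consist of 16 independent unit-variance Gaussian AR(1) series with a common coefficient $a\in(0,1)$, and set

$$G_t^\pm(s)=\log\{1+p^\pm(\phi(s))\}+\mathbf U_t^T\phi(s).$$

**Theorem 4.** *Both models satisfy A1, A2 and A4, and their series of totals have the same distribution. No measurable map $h:R\to R$ satisfies conditions 1 and 2 of Theorem 1.*

## 6 Discussion

Under A1–A4, a fixed set of bins retains the whole latent model up to a relabelling of locations. The asymptotic bias of binned autocorrelograms is therefore not forced by binning. For temporal processes, Theorem 2 removes it by using higher-order dependence together with the pooled event times.

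The results have two main limits. First, they give no rate of convergence. The proof uses an analytic interpolation in time, so we expect the inverse problem to be severely ill-posed, and the estimator (2) is not proposed for routine use. Second, A2 does not cover moving averages or autoregressions that are not time-reversible. We do not know whether Theorem 1 holds for nondegenerate models of those kinds, or whether A4 is needed. We also do not know whether the totals determine $\rho_k^\nu$ without A3, since the two models of Section 5 share these coefficients.

## Supplementary Material

### S1 Three lemmas on brackets

In this section and the next, $q$ is as in Theorem 3. Let $\mathscr A$ be the space of formal linear combinations of $\mathscr T$. Extend the bracket bilinearly, and extend $f(\lambda)$, $\partial_vf$ and $x_f$ linearly. For $f\in\mathscr T$, repeated derivatives in fixed directions are

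$$\partial_{v_1}\cdots\partial_{v_j}f(\lambda)=\int K_f(\mathbf s)\prod_{i=1}^j\Big\{\sum_av_i(s_a)\Big\}\,\lambda^{\otimes m}(d\mathbf s).$$

When a direction depends on $\lambda$, as $x_e$ does, it is substituted into this formula. Directly from the definitions,

$$[e,f](\lambda)=\partial_{x_e}f(\lambda),\qquad \partial_v[e,e](\lambda)=2\,\partial_v\partial_{x_e}e(\lambda).\tag{3}$$

**Lemma 1.** *For $f,e_1,\dots,e_j\in\mathscr A$ there is an element $T_j(e_1,\dots,e_j)$ of $\mathscr A$, not depending on $q$, whose value at every complex measure $\lambda$ is $\partial_{x_{e_1}}\cdots\partial_{x_{e_j}}f(\lambda)$. In particular, for any polynomial $p$ in finitely many coordinates,*

$$\int p(x(s))\,\lambda(ds)\quad\text{and}\quad\iint p(x(s)+x(s'))\,q(s,s')\,\lambda(ds)\lambda(ds')\tag{4}$$

*are the values of elements of $\mathscr A$ that depend only on $p$.*

*Proof.* Take $T_1(e)=[e,f]$, and suppose that $T_j$ has been constructed. By the second identity in (3) with $v=q(s,\cdot)$, the derivative of $x_e(s)$ in the direction $x_e$ is $x_{[e,e]}(s)/2$. Differentiating $T_j(e,\dots,e)$ in the direction $x_e$ then shows that

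$$T_{j+1}(e,\dots,e)=[e,T_j(e,\dots,e)]-\frac j2\,T_j([e,e],e,\dots,e)$$

has the required value. That value is symmetric and multilinear in the $e_i$s, so polarization gives $T_{j+1}$ for arbitrary arguments. The choices $f=F$ and $f=[F,F]$ give (4). ∎

**Lemma 2.** *Let $s_1,\dots,s_n$ be distinct points, and let $v\in C(R)$ vanish at none of them. Then*
$$\mathscr Z=\Big\{w\in\mathbb C^n:\ \partial_vf\Big(\sum_iw_i\delta_{s_i}\Big)=0\text{ for all }f\in\mathscr T\Big\}$$
*is contained in a finite union of linear subspaces of dimension at most $n/2$.*

*Proof.* Fix a nonzero $w\in\mathscr Z$. Let $\lambda=\sum_i w_i\delta_{s_i}$ and $I=\{i:w_i\neq0\}$. Regard functions as vectors indexed by $I$, and let $Q=(q(s_i,s_j))_{i,j\in I}$. There are vectors $b_f\in\mathbb C^I$ such that $\partial_uf(\lambda)=u^Tb_f$ for all $u$, and then $x_f=Qb_f$. Put
$$\mathscr N=\{u\in\mathbb C^I:u^Tb_f=0\text{ for all }f\}.$$
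Divide $I$ into classes according to the value of $x(s_i)$.

Given a class $c$, choose by interpolation a polynomial $p$ that equals 1 at the value of $x$ on $c$, equals 0 at its values on the other classes, and has zero gradient at all these values. By Lemma 1, the derivative of $\int p(x(s))\,\lambda(ds)$ in any direction $u\in\mathscr N$ vanishes at $\lambda$. The terms that involve the gradient of $p$ are zero, so

$$\sum_{i\in c}w_iu_i=0\qquad\text{for all }u\in\mathscr N.\tag{5}$$

Since $v\in\mathscr N$ and $w_iv(s_i)\ne0$, no class is a singleton. Hence there are at most $n/2$ classes.

Equation (5) also says that the vector $w1_c$ annihilates $\mathscr N$, so it lies in the span of the $b_f$s. Therefore $Q(w1_c)$ lies in the span of the $x_f$s and is constant on $c$. The block $Q_{cc}$ is invertible, so the restriction of $w$ to $c$ is a multiple of $Q_{cc}^{-1}\mathbf 1$. Thus $w$ is a combination of at most $n/2$ vectors from a fixed finite list, indexed by the subsets of $\{1,\dots,n\}$. ∎

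**Lemma 3.** *If $v\in C(R)$ is not identically zero, then*
$$Z_v=\{g\in C(R):\partial_vf(e^g)=0\text{ for all }f\in\mathscr T\}$$
*contains no nonempty analytic submanifold of $C(R)$ of finite codimension.*

*Proof.* Suppose that it contains one of codimension $r$. The map $g\mapsto e^g$ is an analytic diffeomorphism onto an open subset of $C(R)$. So the homogeneous polynomials $\lambda\mapsto\partial_vf(\lambda)$ all vanish on a submanifold $\mathscr M\subset C(R)$ of codimension $r$.

Choose $n=2r+2$ distinct points at which $v\ne0$. By Lemma 2, there is a subspace $L\subset\mathbb C^n$ of dimension $r+1$ that meets $\mathscr Z$ only at 0. By compactness, finitely many of the polynomials $w\mapsto\partial_vf(\sum w_i\delta_{s_i})$ already have no common zero on the unit sphere of $L$.

Replace each $\delta_{s_i}$ by a continuous probability density $\beta_i$, with small disjoint supports around the $s_i$s. The kernels are continuous, so the coefficients of these finitely many polynomials change arbitrarily little. Hence the $\beta_i$s can be chosen so that the polynomials $\partial_vf$ have no nonzero common zero in $\tilde L=\{\sum w_i\beta_i:w\in L\}$.

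Let $E\subset C(R)$ be a finite-dimensional real subspace that contains the $\beta_i$s, a point $\lambda_0\in\mathscr M$, and a complement of the tangent space of $\mathscr M$ at $\lambda_0$. Near $\lambda_0$, the set $\mathscr M\cap E$ is a real manifold of dimension $\dim E-r$. The common zeros of the $\partial_vf$ in the complexification of $E$ form an algebraic cone whose real points include this manifold. So the cone has complex dimension at least $\dim E-r$.

In $\mathbb C^m$, every component of the intersection of two varieties of dimensions $m_1$ and $m_2$ has dimension at least $m_1+m_2-m$ (Hartshorne, 1977, Proposition I.7.1). Each component of the cone contains 0, and $\dim\tilde L=r+1$. So the cone meets $\tilde L$ in a set of positive dimension, which is a contradiction. ∎

### S2 Proof of Theorem 3

*Part 1.* For $\mathbf s\in R^4$ let
$$v_{\mathbf s}=q(s_1,\cdot)+q(s_2,\cdot)-q(s_3,\cdot)-q(s_4,\cdot).$$
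By positive definiteness, $v_{\mathbf s}=0$ only when the two unordered pairs coincide. Call $(\mathbf s,g)$ *bad* if $v_{\mathbf s}\neq0$ and $g\in Z_{v_{\mathbf s}}$. The density $e^g$ is separating exactly when no pair $(\mathbf s,g)$ is bad.

By A3 and the Hahn–Banach theorem, the Cameron–Martin space of $G$ is dense in $C(R)$. Choose in it a sequence $\eta_1,\eta_2,\dots$ that is dense in $C(R)$. Let $\mathscr R$ be the ring generated over the integers by the functions
$$(\mathbf s,g)\mapsto\partial_{\eta_{i_1}}\cdots\partial_{\eta_{i_j}}\partial_{v_{\mathbf s}}f(e^g),\qquad j\ge0,\ f\in\mathscr T.$$
This ring is countable and closed under differentiation in $g$ along each $\eta_i$. Its elements are analytic in $g$. They are also $\alpha$-Hölder in $\mathbf s$, locally uniformly in $g$, where $\alpha$ is the Hölder order of $q$.

*Claim.* For every bad pair and every $M$, there are $\psi_1,\dots,\psi_M\in\mathscr R$ that vanish at the pair, and indices $i_1,\dots,i_M$, such that $\det(\partial_{\eta_{i_a}}\psi_b)\ne0$ at the pair.

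Suppose instead that at a bad pair $(\mathbf s,g_0)$ the largest possible size of such a determinant is $r<\infty$. Let it be attained by $\psi_1,\dots,\psi_r$ and, after renumbering, by $\eta_1,\dots,\eta_r$. Denote the determinant by $\Delta$, with $\Delta=1$ if $r=0$. Keep $\mathbf s$ fixed.

By the analytic implicit function theorem, the equations $\psi_1=\dots=\psi_r=0$ define a manifold $\mathscr M$ of codimension $r$ near $g_0$. It is the graph of an analytic map from a ball in its tangent space $V$ at $g_0$ into $\operatorname{span}(\eta_1,\dots,\eta_r)$.

For $\psi\in\mathscr R$, let $D_i\psi\in\mathscr R$ be the Jacobian determinant of $(\psi_1,\dots,\psi_r,\psi)$ in the directions $(\eta_1,\dots,\eta_r,\eta_i)$. Then $D_i$ is a vector field, equal to $\Delta\,\partial_{\eta_i}$ plus a combination of $\partial_{\eta_1},\dots,\partial_{\eta_r}$. It annihilates $\psi_1,\dots,\psi_r$, so it is tangent to $\mathscr M$. If $\psi$ vanishes at the pair, then so does $D_i\psi$, by maximality of $r$. By induction, so do all iterated derivatives $D_{i_1}\cdots D_{i_j}\psi$.

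For $m\ge r$ let $E_m=\operatorname{span}(\eta_1,\dots,\eta_m)$. The fields $D_1,\dots,D_m$ span the tangent spaces of $\mathscr M\cap(g_0+E_m)$ near $g_0$. So any $\psi\in\mathscr R$ that vanishes at the pair has a zero Taylor series on this section. By analyticity it vanishes on the part of the graph that lies over $V\cap E_m$.

The union of the spaces $V\cap E_m$ is dense in $V$, because the projection onto $V$ along $E_r$ is continuous and maps $E_m$ into itself. Hence $\psi$ vanishes on $\mathscr M$. Applying this to the functions $\partial_{v_{\mathbf s}}f(e^g)$ gives $\mathscr M\subset Z_{v_{\mathbf s}}$, contrary to Lemma 3. This proves the claim.

Now fix $M>4D/\alpha$. There are countably many choices of $\Psi=(\psi_1,\dots,\psi_M)$ and of directions $\eta_{i_1},\dots,\eta_{i_M}$. For one such choice, let $S$ be the set of $g$ for which some $\mathbf s$ gives $\Psi(\mathbf s,g)=0$ with a nonzero determinant. Since $R^4$ is compact, $S$ is a countable union of closed sets. By the claim, it suffices to prove that $P(G\in S)=0$.

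Fix $g$, and write $\Psi(\mathbf s,y)$ for $\Psi(\mathbf s,g+\sum_ay_a\eta_{i_a})$, where $y\in\mathbb R^M$. Consider a zero at which the determinant is nonzero. Any two zeros $(\mathbf s,y)$ and $(\mathbf s',y')$ in a small neighborhood of it satisfy

$$|y-y'|\le C|\Psi(\mathbf s,y)-\Psi(\mathbf s,y')|=C|\Psi(\mathbf s',y')-\Psi(\mathbf s,y')|\le C'|\mathbf s-\mathbf s'|^\alpha .$$

So the set $\{y:g+\sum_a y_a\eta_{i_a}\in S\}$ is covered by countably many $\alpha$-Hölder images of subsets of $\mathbb R^{4D}$. Its Hausdorff dimension is at most $4D/\alpha<M$, and it is therefore Lebesgue null.

By Fubini's theorem, $P(G+\sum_a y_a\eta_{i_a}\in S)=0$ for some $y$. A Cameron–Martin shift of a Gaussian law is equivalent to that law (Bogachev, 1998, ch. 2). Hence $P(G\in S)=0$.

*Part 2.* The maps $x$ and $x'$ from $R$ to $\mathbb R^{\mathscr T}$ are continuous and injective, so they are homeomorphisms onto compact sets. These sets are the supports of $x_*\lambda$ and $x'_*\lambda'$. By the first expression in (4), the two measures have the same polynomial moments, so they are equal. Therefore $h=x^{-1}\circ x'$ is a homeomorphism of $R$ with $h_*\lambda'=\lambda$.

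By the second expression in (4), the symmetric function $q(s,s')-q'(h^{-1}(s),h^{-1}(s'))$ is orthogonal in $L^2(\lambda\otimes\lambda)$ to all polynomials in $x(s)+x(s')$. These polynomials separate unordered pairs. By the Stone–Weierstrass theorem they are dense among the symmetric continuous functions. So the difference is zero. ∎

### S3 Proof of Theorem 1

Suppose first that $h$ exists. We have
$$\Lambda_t'(ds)=\exp\{G_t'(s)-\mu'(s)-\gamma_0'(s,s)/2\}\,\nu'(ds).$$
So conditions 1 and 2 imply that $\{h_*\Lambda_t'\}$ is distributed as $\{\Lambda_t\}$. By the mapping theorem for Poisson processes, $\{h(X_t')\}$ is distributed as $\{X_t\}$. Condition 3 then gives equality in law of the bin counts.

For the converse, assume that the series of bin counts have the same distribution.

*Step 1: interpolation.* Let $U_t(v)$, for $t\in\mathbb R$ and $v\in H$, be the centered Gaussian family with
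$$E\{U_t(v)U_{t'}(v')\}=\langle v,e^{-|t-t'|B}v'\rangle .$$
Put $G_t(s)=\mu(s)+U_t(\phi(s))$. At integer times this has the law of the given series. For $v$ in the domain of $B^{1/2}$,

$$E\{U_t(v)-U_{t'}(v)\}^2\le2|t-t'|\,\|B^{1/2}v\|^2.\tag{6}$$

Together with the Hölder continuity of $\gamma_0$, this yields a version of $G$ that is jointly continuous in $(t,s)$. For fixed $s$, its paths are locally Hölder in $t$ of every order below $1/2$.

Let $\mathbf M_t=(\Lambda_t(R_1),\dots,\Lambda_t(R_d))$. The joint generating function of the counts is the joint Laplace transform of the $\mathbf M_t$s. So the law of $\{\mathbf M_t\}_{t\in\mathbb Z}$ is the same in both models.

The process $U_t$ is a reversible Markov process. Its transition operator at lag $\tau$ acts on the $m$th Wiener chaos as $(A^\tau)^{\otimes m}$ (Janson, 1997, ch. 4). It therefore equals $P^\tau$ for a self-adjoint operator $0\le P\le I$.

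Take bounded Borel functions $g_0,\dots,g_m$, and let $L_i$ denote multiplication by $g_i(\mathbf M_0)$. For times $t_0<\dots<t_m$ with gaps $\tau_i=t_i-t_{i-1}$,
$$E\prod_{i=0}^mg_i(\mathbf M_{t_i})=\langle1,L_0P^{\tau_1}L_1\cdots P^{\tau_m}L_m1\rangle .$$
As a function of any single gap $\tau$, this has the form $\int_{[0,1]}z^\tau\sigma(dz)$ for a finite signed measure $\sigma$. Its values at the positive integers determine $z\,\sigma(dz)$, and hence its values at all $\tau>0$. Treating the gaps one at a time, we find that the continuous process $\{\mathbf M_t\}_{t\in\mathbb R}$ has the same law in both models.

*Step 2: covariations.* We show that, for $e,f\in\mathscr T$ and along uniform partitions of an interval $[t_0,t_1]$,

$$\sum\Delta e(\Lambda_t)\,\Delta f(\Lambda_t)\ \xrightarrow{P}\ \int_{t_0}^{t_1}[e,f](\Lambda_t)\,dt,\tag{7}$$

where $\Delta$ now denotes an increment.

If $v$ is in the domain of $B$, then $U_t(v)-U_0(v)+\int_0^tU_u(Bv)\,du$ is a Brownian motion with variance rate $2\|B^{1/2}v\|^2$. So $U(v)$ and $U(v')$ have covariation rate $2\langle B^{1/2}v,B^{1/2}v'\rangle$. Spectral truncation, (6) and the Cauchy–Schwarz inequality extend this to the domain of $B^{1/2}$.

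Fix $\mathbf s$ and $\mathbf s'$, and put $\xi_t=\sum_aG_t(s_a)$ and $\zeta_t=\sum_bG_t(s_b')$. These continuous processes have covariation rate $\sum_{a,b}q(s_a,s_b')$. By the mean value theorem,
$$\sum\Delta e^{\xi_t}\,\Delta e^{\zeta_t}\ \xrightarrow{P}\ \sum_{a,b}q(s_a,s_b')\int_{t_0}^{t_1}e^{\xi_t+\zeta_t}\,dt .$$
By (6), $E(\Delta e^{\xi_t})^4\le C(\Delta t)^2$ uniformly in $\mathbf s$, and likewise for $\zeta$. So the sums are bounded in $L^2$, uniformly in $(\mathbf s,\mathbf s')$, and they converge in $L^1$. Multiplying by $K_e(\mathbf s)K_f(\mathbf s')$ and integrating gives (7), by dominated convergence.

Now $F(\Lambda_t)$ is the sum of the entries of $\mathbf M_t$. By (7) and induction on the length of $f$, the countable family of continuous processes $\{\mathbf M_t,\ f(\Lambda_t):f\in\mathscr T\}$ has the same law in both models. Take the two fields to be conditionally independent given a common realization of this family. This places them on one probability space on which, almost surely,

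$$\mathbf M_t=\mathbf M_t'\quad\text{and}\quad f(\Lambda_t)=f(\Lambda_t')\qquad\text{for all }t\in\mathbb R,\ f\in\mathscr T.\tag{8}$$

Each side is computed with its own kernel.

*Step 3: a relabelling at each time.* By A3, the vectors $\phi(s)$ at distinct points are linearly independent. The operator $B^{1/2}$ is injective, since 1 is not an eigenvalue of $A$. So $q$ and $q'$ satisfy the hypotheses of Theorem 3.

Let $\mathscr H$ be the set of homeomorphisms $h$ with $q'(s,s')=q(h(s),h(s'))$. By Theorem 3 and (8), almost surely there is for every rational $t$ an $h\in\mathscr H$ with $h_*\Lambda_t'=\Lambda_t$. Any two elements of $\mathscr H$ differ by a symmetry of $q$, so $\mathscr H$ is finite by A4. The sets
$$T_h=\{t\in\mathbb R:h_*\Lambda_t'=\Lambda_t\},\qquad h\in\mathscr H,$$
are closed and cover the rationals. Hence they cover $\mathbb R$.

*Step 4: the relabelling is constant.* If $t$ belongs to two of these sets, then $\pi_*\Lambda_t=\Lambda_t$ for a symmetry $\pi$ other than the identity. We show that almost surely this happens at no time.

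Fix such a $\pi$. Choose distinct points $s_1,s_2,s_3$ in a relatively open set that is disjoint from its image under $\pi$. If $e^g$ and $e^{\tilde g}$ are both $\pi$-invariant measures, with $g$ and $\tilde g$ continuous, then $g-\tilde g$ is a $\pi$-invariant function. So invariance of $\Lambda_t$ forces
$$W_t=\{G_t(s_i)-G_t(\pi(s_i))\}_{i=1,2,3}$$
to equal a fixed, nonrandom point of $\mathbb R^3$.

By A3, $W_t$ has a bounded density. Consider the event that $W$ hits that point during a given unit interval and has $2/5$-Hölder constant at most $K$ on it. On a grid of mesh $1/m$, some value of $W$ is then within $Km^{-2/5}$ of the point. The probability of this is at most $C(m+1)K^3m^{-6/5}$, which tends to 0. So almost surely the point is never hit.

The sets $T_h$ are therefore disjoint. Since $\mathbb R$ is connected, one of them is all of $\mathbb R$. As $\mathscr H$ is finite, there is a nonrandom $h$ for which the event
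$$\Omega_h=\{h_*\Lambda_t'=\Lambda_t\text{ for all }t\}$$
has positive probability.

*Step 5: the parameters.* Both Gaussian sequences are ergodic, because $A^k\to0$ strongly. So, almost surely, the averages of $\Lambda_t$ and of $\Lambda_t\otimes\Lambda_{t+k}$ over $t=1,\dots,n$ converge weakly to $\nu$ and $c_k$. The same holds in the second model. Evaluating these limits at an outcome in $\Omega_h$ gives
$$h_*\nu'=\nu,\qquad(h\times h)_*c_k'=c_k .$$
By (1) and continuity, these are conditions 1 and 2.

On $\Omega_h$, (8) gives $\Lambda_t(R_j)=\Lambda_t'(R_j)=\Lambda_t(h(R_j))$ for all $t$. By ergodicity, $\Lambda_0(R_j)=\Lambda_0(h(R_j))$ almost surely. The law of $G_0$ has full support in $C(R)$ by A3. So $\int e^g(1_{R_j}-1_{h(R_j)})\,ds=0$ for all $g\in C(R)$, which gives condition 3. ∎

### S4 Proofs of the corollaries and of Theorem 2

*Assumption A4 on an interval.* Suppose that $s\mapsto B^{1/2}\phi(s)$ is not constant on any subinterval, as is the case under A3. A symmetry $\pi$ preserves the continuous pseudometric $\|B^{1/2}\{\phi(s)-\phi(s')\}\|$. Suppose that $\pi$ is increasing and $\pi(s)\ne s$. The orbit of $s$ is then monotone and convergent, so the iterated images of the interval between $s$ and $\pi(s)$ shrink to a point. The pseudometric must vanish on that interval, which is a contradiction. So the identity is the only increasing symmetry, and there are at most two symmetries.

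*Corollary 1.* Theorem 1 applies. The map $h$ preserves the leftmost bin, so it is increasing. It also preserves the positive density $\nu$, so it is the identity. By (1), $\mu=\mu'$. ∎

*Corollary 2.* The subseries of even days satisfies A2 with $A=a^2I$ and $q$ proportional to $\gamma_0$. The symmetries of $q$ are the Euclidean symmetries of $R$, so A4 holds. Theorem 1 gives $a^2=a'^2$ and a homeomorphism $h$ with $C'(|s-s'|)=C(|h(s)-h(s')|)$.

Let $L=\operatorname{diam}R$. Then $|h(s)-h(s')|=\omega(|s-s'|)$ for an increasing homeomorphism $\omega$ of $[0,L]$. The triangle inequality, applied to the images of collinear points, shows that both $\omega$ and $\omega^{-1}$ are subadditive. Hence $\omega(L/m)\ge L/m$ and $\omega^{-1}(L/m)\ge L/m$, so $\omega(L/m)=L/m$. Subadditivity now gives $\omega(jL/m)\le jL/m$ and $\omega^{-1}(jL/m)\le jL/m$. So $\omega$ is the identity.

Thus $h$ is an isometry, $C=C'$ and $\mu'=\mu\circ h$. Finally, as $k\to\infty$,
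$$\operatorname{cov}(N_0,N_k)\sim a^k\iint\gamma_0\,d\nu\,d\nu .$$
The integral is positive by A3, so the odd lags determine the sign of $a$. ∎

*Theorem 2.* On the compact set $\Theta$, the functions $\mu$ and $\gamma_0$ are uniformly bounded and equicontinuous. So the integrals $\Lambda_t(R_j)$ are approximated in $L^2$ by finite Riemann sums, uniformly in $\theta$. The joint laws of these sums are continuous in $\theta$, and therefore each $p_i$ is continuous. The expected counts added in part 2 are continuous by (1).

The series $\{X_t\}$ is ergodic, so $\hat p_i\to p_i(\theta_0)$ almost surely for all $i$, where $\theta_0$ is the true parameter. Hence (2) tends to 0 at $\theta_0$, and so also at $\hat\theta$. Every limit point of $\hat\theta$ therefore has the same $p_i$s as $\theta_0$.

By Theorem 1, such a limit point has the same $\rho_k^\nu$ as $\theta_0$. In part 2 it equals $\theta_0$, by Corollary 1. Compactness of $\Theta$ and continuity of $\rho_k^\nu$ and $\tilde\rho_k$ complete the proof. ∎

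### S5 Proof of Theorem 4

A1 and A2 are immediate. The map $\phi$ is not constant on any subinterval, so A4 follows from the first paragraph of S4. In what follows we omit the sign, and all constants and radial functions are the same for both signs.

*The totals have the same law.* Each $J_i$ has trace zero, so the Laplacian of $p$ is $40|z|^2$. Hence $p(z)-\frac59|z|^4$ is a harmonic polynomial of degree four. The Funk–Hecke formula says that a kernel depending only on the inner product acts as a scalar on the spherical harmonics of each degree. It gives
$$\Lambda_t(R)=g_0(|\mathbf U_t|)+g_1(|\mathbf U_t|)\,p(\mathbf U_t)$$
for some functions $g_0$ and $g_1$. So $\Lambda_t(R)$ is the same function, in both models, of
$$\mathbf y_t=(|\mathbf U_t|^2,\ \mathbf U_t^TJ_0\mathbf U_t,\ \dots,\ \mathbf U_t^TJ_4\mathbf U_t).$$

Let $S=bI+\sum_ic_iJ_i$ with small coefficients, and let $\sigma^2=1-a^2$. Then
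$$E\{\exp(\mathbf U_{t+1}^TS\mathbf U_{t+1})\mid\mathbf U_t\}=\det(I-2\sigma^2S)^{-1/2}\exp\{a^2\mathbf U_t^TS(I-2\sigma^2S)^{-1}\mathbf U_t\}.$$
Since $(\sum_ic_iJ_i)^2=|c|^2I$, the eigenvalues of $S$ are $b\pm|c|$, each with multiplicity 8. Any function of $S$ is a combination of $I$ and $\sum_i c_iJ_i$, with coefficients that depend only on $b$ and $|c|$. Therefore $\mathbf y_t$ is a Markov chain with the same transition law in both models. Its marginal law is also the same, by the formula with $a=0$. So the series of totals have the same distribution.

*There is no relabelling.* Conditions 1 and 2 would force the two models to share the value of
$$\int\prod_{i=1}^5\gamma_0^2(s_i,s_{i+1})\prod_{i=1}^5\nu(ds_i)=\operatorname{tr}T^5,\qquad s_6=s_1.$$
Here $T$ acts on symmetric $16\times16$ matrices by $T(S)=\int(\phi^TS\phi)\,\phi\phi^T\,d\nu$.

By the Funk–Hecke formula, $\int(z^T\phi)^4d\nu$ is a multiple of $|z|^4$ plus a nonzero multiple of $p(z)$. Polarizing this quartic form gives
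$$T(S)=\alpha_1S+\alpha_2(\operatorname{tr}S)I+\alpha_3\Big\{\sum_i\operatorname{tr}(J_iS)J_i+2\Phi(S)\Big\},\qquad\Phi(S)=\sum_iJ_iSJ_i,$$
with $\alpha_3\ne0$. We have $\Phi(I)=5I$ and $\Phi(J_i)=-3J_i$. So, on the span of $I,J_0,\dots,J_4$, the eigenvalues of $\Phi$ and of $T$ do not depend on the sign. On the orthogonal complement of this span, $T=\alpha_1+2\alpha_3\Phi$.

It remains to show that $\operatorname{tr}\Phi^m$ is the same in both models for $m\le4$ and different for $m=5$. We have
$$\operatorname{tr}\Phi^m=\frac12\sum_W\{(\operatorname{tr}W)^2+\operatorname{tr}(W^2)\},$$
where $W$ runs over all words $J_{i_1}\cdots J_{i_m}$.

The anticommutation relations reduce each word to a signed product of distinct $J_i$s, and they give $W^2=\pm I$. These reductions are the same in both models. A product of one to four distinct $J_i$s anticommutes with some $J_l$, so it has trace zero. A product of all five has trace $\pm16$ in the first model and $0$ in the second. Such products first occur at $m=5$. Hence $\operatorname{tr}T^5$ differs between the two models. ∎
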